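\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Dm}{\Delta_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Multi-player Bandits for Optimal Assignment with Regret Linear in the Number of Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ players who share $K$ arms without a controller. Mean rewards differ across players, and players who collide earn nothing. The best known regret after $T$ slots is $\tilde O(N^2K\log T/\Dm)$, where $\Dm$ is the smallest gap of a sub-optimal assignment. This rate has been regarded as optimal, even with a controller, when the rewards in a slot may be correlated. We show that it is not. We give a distributed algorithm, Decorrelate-Signal-Eliminate (DSE), whose regret is $O(NK\log T/\Dm)$ plus a polynomial term that does not depend on $T$. The bound holds under arbitrary correlations and with any number of optimal assignments, and its leading term is optimal up to a universal constant. The players need not know $N$, $T$ or $\Dm$. The main step is to show that any two players are only weakly dependent under a maximum-entropy random assignment. DSE chooses its exploration schedule through a fixed-point theorem. A variant that uses only convex optimization has the same guarantee when rewards are independent across arms.
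\end{abstract}

\section{Introduction}
When several users share a set of channels with no coordinator, each of them has to learn her own rates, and together they have to agree on who uses which channel. Tibrewal, Patchala, Hanawal and Darak \cite{TPHD} showed that this can be done with regret logarithmic in time, with no knowledge of the gap or the horizon. In this paper we determine how the coefficient of the logarithm depends on the size of the system.

\subsection{Heterogeneous and Dependent Rewards}
We model the channels as the arms of a multi-player bandit in which every player-arm pair has its own mean. Rewards are independent over time. Within a slot they may be dependent, as happens when one source of interference affects many channels. Dependence matters because an assignment is judged by a sum of $N$ estimates. If these come from the same slots, their errors can align, and the variance of the sum can grow by a factor $N$.

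\subsection{Assignment Structure and Regret}
The players can largely prevent this alignment. Regret depends only on how often each pair is used, while the variance also depends on which pairs are used together. We exploit this freedom. Our contributions are the following.
\begin{itemize}
\item We prove a second-moment bound for maximum-entropy random assignments (Thm.~\ref{thm:decor}). It yields exploration schedules whose worst-case variance has the same order under arbitrary dependence as under independence (Thm.~\ref{thm:design}).
\item We develop DSE, whose regret has leading term $O(NK\log T/\Dm)$ (Thm.~\ref{thm:main}). This is a factor $N$ below the best earlier distributed bound, and it matches the centralized lower bound.
\item We show that when the optimal assignment is unique, the entire coefficient of $1/\Dm$ in the bound is $O(NK(\log T+\log^4K))$. The gain therefore does not require a horizon exponential in $N$.
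\item We give a variant based on convex optimization (Thm.~\ref{thm:convex}). It keeps all the guarantees in the model of \cite{TPHD}, where arms are independent. With arbitrary dependence and a unique optimum, its leading term is larger by a factor $\log^2(2N)$.
\end{itemize}

\noindent{\bf Organization of paper:} Section~\ref{sec:model} fixes the model. Section~\ref{sec:structure} proves two properties of assignments, and Section~\ref{sec:design} constructs exploration designs. Section~\ref{sec:alg} presents DSE and the main theorem. Section~\ref{sec:convex} treats the convex variant, and Section~\ref{sec:init} the initialization. Section~\ref{sec:conc} concludes. The longer calculations are in the Appendix.

\subsection{Related work}
The ESE1 algorithm of \cite{TPHD} assumes a unique optimum. Its regret is $O(N^2K\Delta_{\max}\Dm^{-2}\log T)$, where $\Delta_{\max}$ is the largest gap, plus a term exponential in a power of $1/\Dm$. M-ETC-Elim \cite{BKMP} achieves $O(N^3K\log T/\Dm)$ for a unique optimum and a known horizon. The closest work is BEACON \cite{SXSY}. It allows dependent rewards and several optima, and has regret $\tilde O(N^2K\log T/\Dm)$ and $O(N\sqrt{KT\log T})$, where $\tilde O$ hides logarithms of $K$. The first bound agrees with that of the centralized CUCB algorithm \cite{KWAS}, and it is described as optimal for arbitrary correlations in \cite{SXSY} and in the survey \cite{survey}. That assessment rests on the lower bound of \cite{KWAS}, which is proved for an action set made of disjoint paths. Our result shows that this lower bound does not extend to assignments.

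Better bounds were known with a controller \emph{and} independent rewards. The rate $O(NK\log^2N\log T/\Dm)$ follows from \cite{DP}, and asymptotically optimal policies are computed in \cite{CCG}. For a unique optimum, Wagenmaker, Katz-Samuels and Jamieson \cite{WKJ} obtain the leading term $O(NK\log T/\Dm)$ by experimental design. We follow them in splitting the estimation error into an expected supremum and a deviation, but their bound on the deviation uses independence. A lower bound of order $NK\log T/\Dm$ appears in \cite{CTPL}.

Several other ingredients are borrowed. The alternation of exploration and signaling around a common quantized matrix is from \cite{TPHD}. Signaling by collisions is from \cite{BP}, elimination of pairs from \cite{BKMP}, and differential encoding from \cite{SXSY}. We combine these with classical pulse-position modulation. Lemma~\ref{lem:per} uses the path-switching argument familiar from work on the permanent \cite{JSV,BSVV}, where inequalities of this type appear. The logarithmic and square-root design criteria go back to \cite{KW} and \cite{ZLW}, respectively. Dual solutions with slack are used for matching bandits in \cite{JWWJS}. Sampling with controlled correlations is used in \cite{Wen} for adversarial semi-bandits with graph feedback. That work relies on negative correlation, which is in general unattainable for assignments.

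\section{Model and Setup}
\label{sec:model}
There are $N$ players and $K\ge\max(N,2)$ arms. The reward matrices $X(t)\in[0,1]^{N\times K}$ are i.i.d.\ over slots $t$, with mean $M=\{\mu_{n,k}\}$. Nothing is assumed about the joint law of the entries of $X(t)$. If player $n$ is alone on arm $k$ in slot $t$, she receives $X_{n,k}(t)$. Otherwise she receives $0$.

\noindent{\bf Observation model:} A player sees her own reward and whether she collided. The players start together and know only $K$. We do not need the additional action of \cite{TPHD} that observes an arm without playing it.

An assignment is an injective map $\pi:[N]\to[K]$. We identify it with a $0$--$1$ vector indexed by the \emph{pairs} $(n,k)\in[N]\times[K]$ and the \emph{vacancies} $(0,k)$, where $\pi_{0,k}=1$ means that arm $k$ is unused. There are at most $2NK$ coordinates, and vacancies have true and estimated reward $0$. By the Birkhoff--von Neumann theorem, the convex hull of the assignments is
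\[
\B=\Big\{y\ge0:\ \sum_{k=1}^K y_{n,k}=1\ \ \forall n\in[N],\quad \sum_{n=0}^Ny_{n,k}=1\ \ \forall k\in[K]\Big\}.
\]
For a set $F$ of coordinates, $\B(F)$ is the face of points that vanish outside $F$. It is the convex hull of the assignments it contains.

Fix an optimal assignment $\pi^*$ and let $\Delta(y)=\ip{M}{\pi^*-y}$. Linear programming duality gives a vector of reduced costs $r\ge0$ with
\begin{equation}\label{eq:dual}
\Delta(y)=\ip ry\qquad\text{for all }y\in\B .
\end{equation}
Let $\Dm$ be the least positive gap of an assignment, or $1$ if all assignments are optimal. Any two assignments are connected by steps that move at most two players, so $\Dm\le2$.

The \emph{loss} of a slot is $\ip M{\pi^*}$ minus the sum of the means of the pairs played without collision. It lies in $[0,N]$. The regret $R(T)$ is the expected total loss of the first $T$ slots. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $\log$ is the natural logarithm.

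\section{Two Properties of Assignments}
\label{sec:structure}

\subsection{Weak Dependence under Maximum Entropy}
Let $A=\{a_{n,k}\}$ be a nonnegative $K\times K$ matrix with permanent $Z$. Write $Z_{n,k}$ for the permanent after deleting row $n$ and column $k$. Write $Z_{nn',kk'}$ for the permanent after deleting rows $n\ne n'$ and columns $k\ne k'$, and put $Z_{nn',kk}=0$.

\begin{lemma}\label{lem:per}
For $n\neq n'$ and all $k,k'$, we have $\;|Z\,Z_{nn',kk'}-Z_{n,k'}Z_{n',k}|\le Z_{n,k}Z_{n',k'}$.
\end{lemma}
\begin{IEEEproof}
Equality holds if $k=k'$, so let $k\ne k'$. Each of the three products is a weighted sum over ordered pairs of matchings. Superposing such a pair gives a bipartite multigraph $H$ in which rows $n,n'$ and columns $k,k'$ have degree one and all other vertices have degree two. Thus $H$ consists of doubled edges, some number $c(H)$ of longer cycles, and two paths. Give $H$ the weight $2^{c(H)}\prod_{e\in H}a_e$, with edges counted with multiplicity. Let $W_1,W_2,W_3$ be the total weights of the graphs whose paths join, respectively,
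\[
\{n\text{ to }k,\ n'\text{ to }k'\},\qquad\{n\text{ to }k',\ n'\text{ to }k\},\qquad\{n\text{ to }n',\ k\text{ to }k'\}.
\]
To recover a pair of matchings from $H$, we assign edges alternately along each component. Each longer cycle allows two choices. On the paths, the product under consideration prescribes which matching covers each endpoint. The ends of a row-to-column path must be covered by the same matching, and the ends of any other path by different matchings. Checking the three products gives
\[
Z\,Z_{nn',kk'}=W_1+W_2,\qquad Z_{n,k'}Z_{n',k}=W_2+W_3,\qquad Z_{n,k}Z_{n',k'}=W_1+W_3 .
\]
The claim is now $|W_1-W_3|\le W_1+W_3$.
\end{IEEEproof}

We use the following standard property of exponential families.

\begin{fact}[{\cite[Thm.~3.6]{Brown}}]\label{f:exp}
Let $\mathcal A\subset\mathbb R^d$ be finite. Every $x$ in the relative interior of its convex hull is the mean of exactly one law on $\mathcal A$ of the form $p_x(\pi)\propto e^{\ip\theta\pi}$, and $p_x$ is continuous in $x$.
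\end{fact}

A point $x\in\B$ with support $F$ lies in the relative interior of $\B(F)$. It therefore defines a law $p_x$ on the assignments in $\B(F)$, which is the law of maximum entropy with mean $x$. Let $P$ be the set of pairs in $F$, and define
\[
V_x(y)=\E_{\pi\sim p_x}\Big(\sum_{e\in P}\frac{\pi_ey_e}{x_e}\Big)^2,\qquad y\in\B(F).
\]
This quantity controls the variance of the estimate of $\ip My$ when the players explore according to $p_x$, however the rewards are correlated.

\begin{thm}\label{thm:decor}
For every $x\in\B$ with support $F$, there is a vector $u\ge0$ such that $\ip ux\le4NK$ and $V_x(y)\le\ip uy$ for all $y\in\B(F)$.
\end{thm}
\begin{IEEEproof}
Put $a_e=e^{\theta_e}$ for $e\in F$ and $a_e=0$ otherwise. Form $A$ from the $N$ rows of the players and $K-N$ copies of the vacancy row. Draw a permutation with probability proportional to the product of its entries in $A$. Its restriction to the players has law $p_x$, because each assignment has $(K-N)!$ extensions, all of weight $e^{\ip\theta\pi}$.

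Fix players $n\ne n'$ and let $q(k,k')=\Pr\{\pi(n)=k,\pi(n')=k'\}$. Then $x_{n,k}=a_{n,k}Z_{n,k}/Z$ and $q(k,k')=a_{n,k}a_{n',k'}Z_{nn',kk'}/Z$. For $(n,k),(n',k')\in P$, set $\phi(k)=Z_{n',k}/Z_{n,k}$ and $\psi(k')=Z_{n,k'}/Z_{n',k'}$. Lemma~\ref{lem:per} becomes
\begin{equation}\label{eq:rankone}
\Big|\frac{q(k,k')}{x_{n,k}x_{n',k'}}-\phi(k)\psi(k')\Big|\le1 .
\end{equation}

We use both sides of this inequality. Regard $\phi$ and $\psi$ as the random variables $\phi(\pi(n))$ and $\psi(\pi(n'))$. Multiply the upper bound on $\phi\psi$ in (\ref{eq:rankone}) by $x_{n,k}x_{n',k'}\phi(k)\psi(k')$ and sum over $k,k'$. By Cauchy--Schwarz,
\[
\E\phi^2\,\E\psi^2\le\E[\phi\psi]+\E\phi\,\E\psi\le2\sqrt{\E\phi^2\,\E\psi^2}.
\]
Hence $\E\phi^2\,\E\psi^2\le4$. Rescale $\phi$ and $\psi$, keeping their product fixed, so that both second moments are at most $2$. If one of them vanishes identically, set both to zero.

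The other side of (\ref{eq:rankone}), with $\phi\psi\le(\phi^2+\psi^2)/2$ and the unit row sums of $y$, bounds the contribution of the ordered pair $(n,n')$ to $V_x(y)$:
\[
\sum_{k,k'}\frac{q(k,k')\,y_{n,k}\,y_{n',k'}}{x_{n,k}x_{n',k'}}
\le\sum_ky_{n,k}\Big(1+\frac{\phi(k)^2}2\Big)+\sum_{k'}y_{n',k'}\frac{\psi(k')^2}2 .
\]
The right side is linear in $y$ with nonnegative coefficients, and it is at most $3$ at $y=x$. The terms with $n=n'$ contribute $\sum_{e\in P}y_e^2/x_e\le\sum_{e\in P}y_e/x_e$, and the last sum is at most $NK$ at $y=x$. Adding these linear forms defines $u$, with $\ip ux\le NK+3N(N-1)\le4NK$.
\end{IEEEproof}

\subsection{Allocations near a Unique Optimum}
Every $y\in\B$ satisfies $N\le\sum_{n\in[N],k\in[K]}\sqrt{y_{n,k}}\le N\sqrt K$. Near a unique optimum the upper bound improves.

\begin{lemma}\label{lem:thin}
If the optimal assignment is unique, then for all $y\in\B$,
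\[
\sum_{n\in[N],k\in[K]}\sqrt{y_{n,k}}\le N+\sqrt{4NK\log(2N)\,\Delta(y)/\Dm}.
\]
\end{lemma}
The proof is in the Appendix.

\section{Exploration Designs}
\label{sec:design}
Let $Q\subseteq\B$ be a nonempty polytope, to be thought of as the allocations that may still be nearly optimal. Let $F$ be the set of coordinates that are positive somewhere on $Q$, let $P$ be the set of pairs in $F$, and put
\[
S=S(Q)=\max_{y\in Q}\sum_{e\in P}\sqrt{y_e}.
\]

\begin{defn}
A \emph{$D$-design} for $Q$ is a family of weights $w_\pi\ge0$ on assignments, at most $18NK$ of them nonzero, such that $z=\sum_\pi w_\pi\pi$ is positive on $P$ and
\begin{align}
&x\le z\le4x &&\text{for some }x\in Q,\tag{D1}\\
&\textstyle\sum_\pi w_\pi\big(\sum_{e\in P}\pi_ey_e/z_e\big)^2\le D&&\text{for all }y\in Q,\tag{D2}\\
&\textstyle\sum_{e\in P}y_e/\sqrt{z_e}\le4S&&\text{for all }y\in Q.\tag{D3}
\end{align}
\end{defn}
The assignments in a design need not lie in $Q$. Since the gap is linear, (D1) is enough to control their total loss. To keep their number small we use spectral sparsification.

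\begin{fact}[{\cite[Thm.~3.1]{BSS}, with parameter $9$}]\label{f:bss}
For any $v_1,\dots,v_m\in\mathbb R^d$ there are $s_i\ge0$, at most $9d$ of them nonzero, with $\sum_iv_iv_i^\top\preceq\sum_is_iv_iv_i^\top\preceq4\sum_iv_iv_i^\top$.
\end{fact}

\begin{thm}\label{thm:design}
Every nonempty polytope $Q\subseteq\B$ has a $64NK$-design.
\end{thm}
\begin{IEEEproof}
Let $y^1,\dots,y^m$ be the vertices of $Q$ and $\bar y$ their average. For a probability vector $\lambda$, let $x(\lambda)=(\bar y+\sum_i\lambda_iy^i)/2$. This point lies in $Q$ and has support exactly $F$. By Fact~\ref{f:exp}, the functions
\[
g_i(\lambda)=\frac{V_{x(\lambda)}(y^i)}{8NK}+\frac1{2S}\sum_{e\in P}\frac{y^i_e}{\sqrt{x_e(\lambda)}}
\]
are continuous. Since $\sum_i\lambda_iy^i\le2x(\lambda)$, Theorem~\ref{thm:decor} and the definition of $S$ give $\sum_i\lambda_ig_i(\lambda)\le2$.

Put $h_i=\max(g_i-2,0)$. By Brouwer's theorem, the map $\lambda\mapsto(\lambda+h(\lambda))/(1+\sum_jh_j(\lambda))$ has a fixed point, and there $h_i=\lambda_i\sum_jh_j$. If $\sum_jh_j>0$, then $g_i>2$ whenever $\lambda_i>0$, which contradicts the bound on the average. So all $g_i\le2$ at the fixed point. Let $x$ be the corresponding point of $Q$. By convexity in $y$,
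\[
V_x(y)\le16NK\quad\text{and}\quad\sum_{e\in P}y_e/\sqrt{x_e}\le4S\qquad\text{for all }y\in Q .
\]

Apply Fact~\ref{f:bss} to the vectors $\sqrt{p_x(\pi)}\,\pi$ and set $w_\pi=s_\pi p_x(\pi)$. Comparing diagonal entries gives (D1), and then (D3) follows from $z\ge x$. Finally, the upper spectral bound and $z\ge x$ show that the left side of (D2) is at most $4V_x(y)\le64NK$.
\end{IEEEproof}

\section{Algorithm for Regret Minimization}
\label{sec:alg}

\subsection{Algorithm}
After the initialization of Section~\ref{sec:init}, the players know $N$ and hold distinct indices in $[N]$. DSE then runs in stages $j=1,2,\dots$, using the usual squaring of the horizon. Stage $j$ starts afresh and is cut off after exactly $T_j=2^{2^j}$ slots. Put $L_j=\log T_j$.

A stage is divided into epochs $l=1,2,\dots$ with accuracies $\epsilon_l=N2^{1-l}$. At the start of epoch $l$, all players hold the same estimate $\hat M_l=\{\hat\mu_{l,e}\}$, polytope $Q_l$ and assignment $\sigma_l\in Q_l$. We write $F_l,P_l,S_l$ for the quantities $F,P,S$ of $Q_l$. Every choice below is made by a fixed rule applied to common data, so the players always agree.

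\begin{algorithm}[!h]
\caption{Decorrelate-Signal-Eliminate (DSE)}
\begin{algorithmic}[1]
\State Input: $K$
\State Obtain $N$ and an index $n$ (Section~\ref{sec:init})
\For{$j=1,2,\dots$}
\State Set $\hat M_1=0$, $Q_1=\B$, and $\sigma_1(i)=i$ for $i\in[N]$
\For{$l=1,2,\dots$, until the stage has used $T_j$ slots}
\State \textbf{Exploration}: play a $D_l$-design for $Q_l$, where $D_l=64NK$
\State \textbf{Signaling}: exchange corrections and form $\hat M_{l+1}$
\State \textbf{Elimination}: compute $Q_{l+1}$ and $\sigma_{l+1}$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent{\bf Phase 1: Exploration.} Let $(w,z)$ be the design and set
\[
\tau_l=2^{13}\,\big(D_lL_j+S_l^2\log(2NK)\big)/\epsilon_l^2 .
\]
Each $\pi$ with $w_\pi>0$ is played for $m_\pi=\lceil\tau_lw_\pi\rceil$ slots. Let $\bar X_{\pi,e}$ be the average reward of a pair $e$ of $\pi$ over these slots. Each player estimates her pairs in $P_l$ by
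\[
\tilde\mu_e=\frac1{z_e}\sum_{\pi:\,\pi_e=1}w_\pi\bar X_{\pi,e}.
\]

\noindent{\bf Phase 2: Signaling.} Let $\eta_l=\epsilon_l/(8N)$. For each of her pairs $e\in P_l$, a player takes the integer $\kappa_e\in[-32N,32N]$ closest to $(\tilde\mu_e-\hat\mu_{l,e})/\eta_l$. She sets $\kappa_e=0$ for her other pairs. These integers fit in $b=K\lceil\log_2(65N)\rceil$ bits, which she sends to every other player. Everyone then sets $\hat\mu_{l+1,e}=\hat\mu_{l,e}+\eta_l\kappa_e$.

The bits are carried by the timing of collisions. During a \emph{window} of $2^l$ slots all players follow $\sigma_l$, except that a sender visits her receiver's arm in exactly one slot. The position of that slot conveys $l$ bits. For each $i\in[N]$, the sets $\{n,n'\}$ with $n\ne n'$ and $n+n'\equiv i\pmod N$ are disjoint, so they can use the same windows. Serving each $i$ in both directions takes $2N\lceil b/l\rceil$ windows in total.

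\noindent{\bf Phase 3: Elimination.} Let $\sigma_{l+1}$ maximize $\ip{\hat M_{l+1}}\pi$ over the assignments in $\B(F_l)$, and put $\hat\Delta(y)=\ip{\hat M_{l+1}}{\sigma_{l+1}-y}$. Let $F_{l+1}$ be the union of the supports of the assignments $\pi\in\B(F_l)$ with $\hat\Delta(\pi)\le\epsilon_l$, and set
\[
Q_{l+1}=\{y\in\B(F_{l+1}):\hat\Delta(y)\le\epsilon_l\}.
\]
This phase uses no slots and takes $O(NK)$ calls to the Hungarian method. By construction, in every epoch,
\begin{equation}\label{eq:cover}
\text{each }e\in F_l\text{ satisfies }\pi_e=1\text{ for some assignment }\pi\in Q_l .
\end{equation}
There is no exploitation phase. Once only optimal assignments survive, exploration has no loss, so the players never need to decide whether the optimum is unique.

\subsection{Regret Analysis}
Call epoch $l$ \emph{sound} if $\pi^*\in\B(F_l)$, if $|\hat\mu_{l,e}-\mu_e|\le3\epsilon_l$ for all $e\in P_l$, and if
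\begin{equation}\label{eq:sound}
\{y\in\B(F_l):\Delta(y)\le\epsilon_l\}\subseteq Q_l\subseteq\{y\in\B:\Delta(y)\le3\epsilon_l\}.
\end{equation}
The first epoch of a stage is sound because $\epsilon_1=N$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:sound}
Condition on the history at the start of a sound epoch of stage $j$. The probability that the stage has a next epoch and that this epoch is not sound is at most $2T_j^{-4}$.
\end{lemma}

\begin{lemma}\label{lem:cost}
In a sound epoch $l$, the signaling loss is at most $14N^2(1+b/l)$. The exploration loss is at most $12\tau_l\epsilon_l+108N^2K\min(1,\epsilon_l)$, and it is zero if $3\epsilon_l<\Dm$.
\end{lemma}

\begin{thm}\label{thm:main}
For every reward distribution on $[0,1]^{N\times K}$ and every $T\ge2$, the regret of DSE satisfies the following bounds.

i) With any number of optimal assignments,
\[
R(T)\lesssim\frac{NK}{\Dm}\big(\log T+N\log^2K\big)+N^2K\log^3K .
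\]

ii) If the optimal assignment is unique,
\[
R(T)\lesssim\frac{NK}{\Dm}\big(\log T+\log^4K\big)+N^2K\log^3K .
\]

iii) Whatever the gaps,
\[
R(T)\lesssim\sqrt{NKT(\log T+N\log K)}+N^2K\log^3K .
\]
\end{thm}
{\it Proof Outline}: By Lemma~\ref{lem:sound}, stages containing an unsound epoch contribute little. In the other stages, exploration costs nothing once $3\epsilon_l<\Dm$. Until then, the part of $\tau_l\epsilon_l$ that involves $L_j$ is of order $NKL_j/\epsilon_l$, which sums to $O(NKL_j/\Dm)$. The remaining part is controlled by $S_l^2\le N^2K$ in i) and by Lemma~\ref{lem:thin} in ii). Late epochs spend only $O(N^2)$ each on signaling. Finally, $\sum_jL_j\le4\log T$. The Appendix contains the full proof. \hfill\IEEEQED

\subsection{Optimality of the Leading Term}
A policy is \emph{uniformly good} if $R(T)=o(T^a)$ for every $a>0$ on every instance with independent Bernoulli rewards. The order of the following bound is known \cite{CTPL}. We include the standard argument to cover all $N$ and $K$.

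\begin{lemma}\label{lem:lower}
For every $\gamma\in(0,1/8]$ there is an instance with independent Bernoulli rewards and $\Dm=\gamma$ on which every uniformly good policy, centralized or not, satisfies
$\liminf_{T\to\infty}R(T)/\log T\ge N(K-1)/(48\Dm)$.
\end{lemma}
\begin{IEEEproof}
Let $\delta=\gamma$ if $K>N$ and $\delta=\gamma/2$ if $K=N$. Put $\mu_{n,n}=1/2$ and $\mu_{n,k}=1/2-\delta$ for $k\ne n$. Let $C_e$ count the collision-free plays of an off-diagonal pair $e$, so that $R(T)\ge\delta\sum_e\E C_e$. Write $\E'$ for expectation when $\mu_e$ is raised to $1/2+2\delta$. In that instance, each slot not counted by $C_e$ loses at least $\delta$. Hence $\E C_e$ and $T-\E'C_e$ are both $o(T^a)$ for all $a>0$. With $\mathrm{kl}$ the binary relative entropy, the chain rule and data processing give
\[
\E[C_e]\;\mathrm{kl}(\tfrac12-\delta,\tfrac12+2\delta)\ge\mathrm{kl}(\E C_e/T,\E'C_e/T)\ge(1-o(1))\log T .
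\]
The divergence on the left is at most $9\delta^2/(1/4-4\delta^2)\le48\delta^2$. Summing over the $N(K-1)$ off-diagonal pairs proves the claim.
\end{IEEEproof}

\begin{remark}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:lower}, the optimal worst-case coefficient of $\log T$ is $\Theta(NK/\Dm)$ for $\Dm\le1/8$. Dependence among rewards, ties among optimal assignments and the absence of a controller together change it by at most a constant factor.
\end{remark}

\section{Designs from Convex Optimization}
\label{sec:convex}
We do not know how to compute the design of Theorem~\ref{thm:design} in polynomial time. The variant DSE1 replaces it as follows. Let $x$ maximize the concave function
\[
\frac1{NK}\sum_{e\in P_l}\log x_e+\frac2{S_l}\sum_{e\in P_l}\sqrt{x_e}
\]
over $Q_l$. Write $x=\sum_\pi w_\pi\pi$ with at most $2NK$ terms, by repeatedly subtracting the largest possible multiple of an assignment in the remaining support. Take $z=x$. An epoch now requires $O(NK)$ assignment problems and two concave maximizations, one for $S_l$ and one for $x$, over a polytope with $O(NK)$ explicit constraints.

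\begin{thm}\label{thm:convex}
i) If the columns of $X(t)$ are independent, DSE1 with $D_l=2NK$ satisfies all three bounds of Theorem~\ref{thm:main}.

ii) Under arbitrary dependence, if the optimal assignment is unique, DSE1 with $D_l=4S_l^2$ satisfies
\[
R(T)\lesssim\frac{NK\log^2(2N)}{\Dm}\big(\log T+\log^2K\big)+N^2K\log^3K .
\]
\end{thm}
The proof is in the Appendix.

\section{Orthogonalization and Indexing}
\label{sec:init}
The initialization combines random hopping \cite{RSS,TPHD}, a termination check in the spirit of \cite{WPAJR}, and the counting procedure of \cite{BP}. It never errs, so our regret bounds are unconditional.

Time is divided into blocks of $2K$ slots. A settled player always plays her reserved arm. In the first half of a block, an unsettled player picks arms uniformly at random, and she settles on the first one on which she does not collide. In the second half, the players who are still unsettled play arms $1,\dots,K$ in order. A settled player collides in the second half exactly when someone is unsettled. All players therefore recognize the first block after which everyone is settled.

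A further $2K$ slots follow. The player with reserved arm $k$ stays there for $2k$ slots, and then advances cyclically by one arm per slot. Players with reserved arms $k<k'$ meet exactly once, in slot $k+k'$, when the first is moving and the second is not. Each player obtains $N$ as one plus her number of collisions. Her index is one plus the number of collisions she had before moving.

\begin{lemma}\label{lem:init}
The expected loss of the initialization is $O(NK\log(2N))$.
\end{lemma}
\begin{IEEEproof}
While a player is unsettled, some arm is unreserved. In each hopping slot she therefore settles with probability at least $K^{-1}(1-1/K)^{N-1}\ge1/(eK)$. More than $i$ blocks are needed with probability at most $Ne^{-i/e}$, so the expected number of blocks is $O(\log(2N))$. Each block, and the counting procedure, loses at most $2NK$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}
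We showed that distributed players can learn an optimal assignment with leading regret term $O(NK\log T/\Dm)$ under arbitrary dependence among rewards, and that this order cannot be improved. The results concern a fixed set of players, and we have not optimized the constants. It remains open whether the design of Theorem~\ref{thm:design} can be found in polynomial time, and whether part ii) of Theorem~\ref{thm:main} can be achieved without uniqueness.

\section*{Appendix}

\subsection{Proof of Lemma~\ref{lem:thin}}
Relabel the arms so that $\pi^*(n)=n$. Form a directed multigraph on the vertices $1,\dots,N$, with an extra vertex $0$ if $K>N$. Let $\nu\le N+1$ be the number of vertices. A pair $e=(n,k)$ with $k\ne n$ is an arc of cost $c_e=\mu_{n,n}-\mu_{n,k}$. It goes from $n$ to $k$ if $k\le N$, and from $n$ to $0$ otherwise. If $K>N$, each vacancy $(0,k)$ with $k\le N$ is an arc of cost $0$ from $0$ to $k$.

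Every $y\in\B$ is a circulation on this graph, since the inflow and outflow at each $n\in[N]$ both equal $1-y_{n,n}$. Its cost is $\Delta(y)$. Moving the players along a simple directed cycle gives an assignment other than $\pi^*$, so every such cycle costs at least $\Dm$. The shortest-path distances $d$ are therefore well defined, and $d(u,v)+d(v,u)\ge\Dm$ for $u\ne v$.

For an arc $e$ from $u$ to $v$, define
\[
\rho_e=\frac1\nu\sum_s\big(d(s,u)+c_e-d(s,v)\big),
\]
where $s$ ranges over the vertices. Each summand is nonnegative. Also $\rho$ differs from $c$ by a potential difference, so $\sum_e\rho_ey_e=\Delta(y)$.

Fix an arm $k$. The pairs $(n,k)$ with $n\ne k$ have a common head $v$ and distinct tails, none equal to $v$. Take any $i$ of them, with set of tails $U$. Keep only the summands with $s\in U\cup\{v\}$, and use $c_e\ge d(u,v)$. For $s\in U$, the terms $d(u,v)-d(s,v)$ cancel in the double sum. Hence, summing over these $i$ arcs,
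\[
\nu\sum_e\rho_e\ge\sum_{u,s\in U}d(s,u)+\sum_{u\in U}\big(d(v,u)+d(u,v)\big)\ge\frac{i(i+1)}2\Dm .
\]
So the $i$-th smallest $\rho_e$ among these pairs is at least $(i+1)\Dm/(2\nu)$. Let $I$ be the set of all pairs outside $\pi^*$. Then
\[
\sum_{e\in I}\frac1{\rho_e}\le\frac{2\nu K}{\Dm}\sum_{i=1}^N\frac1{i+1}\le\frac{4NK\log(2N)}{\Dm}.
\]
By Cauchy--Schwarz, $(\sum_{e\in I}\sqrt{y_e})^2\le\Delta(y)\sum_{e\in I}1/\rho_e$. The pairs of $\pi^*$ contribute at most $N$. \hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:sound}}
We use the following concentration inequality.

\begin{fact}[{\cite[Thm.~6.7]{BLM}}]\label{f:conc}
Let $Y$ be a function of independent random variables, and let $Y_t$ be its infimum over the $t$-th variable with the others fixed. If $\sum_t(Y-Y_t)^2\le v$ almost surely, then $\Pr\{Y>\E Y+s\}\le e^{-s^2/(2v)}$ for all $s>0$.
\end{fact}

We drop the subscripts of $\epsilon_l,\tau_l,D_l,S_l$ and $L_j$.

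\emph{Estimation.} Given the history, the exploration schedule is deterministic. For $e\in P_l$,
\[
\xi_e:=\tilde\mu_e-\mu_e=\sum_t\alpha_{t,e}(X_e(t)-\mu_e),\qquad\text{where }\alpha_{t,e}=\frac{w_\pi\pi_e}{m_\pi z_e}\text{ if $\pi$ is played in slot $t$}.
\]
Since $m_\pi\ge\tau w_\pi$, we have $\sum_t\alpha_{t,e}^2\le1/(\tau z_e)$. By Hoeffding's lemma, $\sqrt{z_e}\,\xi_e$ is sub-Gaussian with variance proxy $1/(4\tau)$.

Taking for $y$ the assignment in (\ref{eq:cover}), we get $z_e\ge1/D$ from (D2) and $z_e\ge1/(16S^2)$ from (D3). Thus $2\tau z_e\epsilon^2\ge4L+\log(2NK)$, and a union bound gives
\begin{equation}\label{eq:entry}
\Pr\Big\{\max_{e\in P_l}|\xi_e|>\epsilon\Big\}\le e^{-4L}.
\end{equation}

Let $Y=\max_{y\in Q_l}|\sum_{e\in P_l}\xi_ey_e|$. By (D3) and the sub-Gaussian maximal inequality, which needs no independence,
\[
\E Y\le4S\;\E\max_{e\in P_l}\sqrt{z_e}\,|\xi_e|\le4S\sqrt{\frac{\log(2NK)}{2\tau}}\le\frac\epsilon{32}.
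\]
Regard $Y$ as a function of the independent matrices $X(t)$, and let $y$ attain the maximum. Changing $X(t)$ lowers $Y$ by at most $\sum_e\alpha_{t,e}y_e$. By (D2),
\begin{equation}\label{eq:var}
\sum_t(Y-Y_t)^2\le\sum_{\pi:\,w_\pi>0}\frac{w_\pi^2}{m_\pi}\Big(\sum_{e\in P_l}\frac{\pi_ey_e}{z_e}\Big)^2\le\frac D\tau .
\end{equation}
Fact~\ref{f:conc} gives $\Pr\{Y>\epsilon/16\}\le e^{-\tau\epsilon^2/(2048D)}\le e^{-4L}$. Since $e^{-4L}=T_j^{-4}$, it remains to show that the next epoch is sound whenever $Y\le\epsilon/16$ and all $|\xi_e|\le\epsilon$.

\emph{Quantization.} For $e\in P_l$ we have $|\tilde\mu_e-\hat\mu_{l,e}|\le4\epsilon=32N\eta_l$. Hence $|\hat\mu_{l+1,e}-\tilde\mu_e|\le\eta_l/2=\epsilon/(16N)$. Put $\zeta=\hat M_{l+1}-M$. Then $|\zeta_e|\le17\epsilon/16\le3\epsilon_{l+1}$ on $P_l\supseteq P_{l+1}$, and $|\ip\zeta y|\le\epsilon/8$ for all $y\in Q_l$.

\emph{Elimination.} Let $y\in\B(F_l)$ and $\beta=\epsilon/\max(\epsilon,\Delta(y))$. By (\ref{eq:sound}), both $\pi^*$ and $\pi^*+\beta(y-\pi^*)$ lie in $Q_l$. Therefore
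\begin{equation}\label{eq:rel}
|\ip\zeta{y-\pi^*}|\le\tfrac14\max(\epsilon,\Delta(y))\qquad\text{for all }y\in\B(F_l).
\end{equation}
It follows that $\hat\Delta(\pi^*)=\max_{y\in\B(F_l)}\{\ip\zeta{y-\pi^*}-\Delta(y)\}$ lies in $[0,\epsilon/4]$. Moreover,
\[
\hat\Delta(y)=\hat\Delta(\pi^*)+\Delta(y)-\ip\zeta{y-\pi^*}.
\]
If $\Delta(y)\le\epsilon/2$, then (\ref{eq:rel}) gives $\hat\Delta(y)\le\epsilon$. This proves $\pi^*\in\B(F_{l+1})$ and the first inclusion of (\ref{eq:sound}) for epoch $l+1$. If $\hat\Delta(y)\le\epsilon$, then $\Delta(y)\le\epsilon+\max(\epsilon,\Delta(y))/4$, so $\Delta(y)\le4\epsilon/3\le3\epsilon_{l+1}$. This proves the second inclusion. \hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:cost}}
Since $\sigma_l\in Q_l$, following $\sigma_l$ for one window loses at most $2^l\cdot3\epsilon_l=6N$. Each player takes part in at most one collision per window, which adds at most $N$. Multiplying $7N$ by $2N\lceil b/l\rceil$ gives the signaling bound.

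By (\ref{eq:dual}), (\ref{eq:cover}) and (\ref{eq:sound}), we have $r_e\le3\epsilon_l$ for all $e\in F_l$. Also $r$ vanishes on the support of $\pi^*$. An assignment has at most $N$ pairs and $N$ vacancies outside that support, so every assignment in $\B(F_l)$ has gap at most $\min(N,6N\epsilon_l)$. By (D1), the design uses only such assignments, and $\ip rz\le4\ip rx\le12\epsilon_l$. Hence
\[
\sum_\pi m_\pi\Delta(\pi)\le\tau_l\ip rz+18NK\min(N,6N\epsilon_l)\le12\tau_l\epsilon_l+108N^2K\min(1,\epsilon_l).
\]
If $3\epsilon_l<\Dm$, the assignments in (\ref{eq:cover}) are optimal. Then $r$ vanishes on $F_l$, and exploration has no loss. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:main}}
Losses are nonnegative, so by Lemma~\ref{lem:init} it suffices to consider the first $T$ slots after the initialization. Let $J$ stages start in this period. Then $2^J\le2\log_2T$, so $L_J\le2\log T$ and $\sum_{j\le J}L_j\le4\log T$. For $\Lambda\ge1$ and $p\in\{1,2\}$,
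\begin{equation}\label{eq:absorb}
\Lambda J^p\lesssim\log T+\Lambda\log^p(2\Lambda).
\end{equation}
This is clear if $J\le2\log_2(2\Lambda)$. Otherwise $\Lambda\le2^{J/2}$, and then $\Lambda J^p\lesssim2^J\lesssim\log T$.

By (D1), $\sum_\pi w_\pi\ge1$, so a complete exploration phase lasts at least $\tau_l$ slots. Since $S_l\ge N$, we have $\tau_l\ge4^l$. At most $1+2^{j-1}\le2^j$ epochs therefore start in stage $j$. By Lemma~\ref{lem:sound}, the stages containing an unsound epoch contribute at most $\sum_jNT_j\cdot2^j\cdot2T_j^{-4}\le N$ to the regret. From now on we bound the loss of stages in which all epochs are sound.

\emph{Overhead.} The signaling losses and the terms $108N^2K\min(1,\epsilon_l)$ of Lemma~\ref{lem:cost} add up over stage $j$ to $O(N^22^j+jN^2K\log(2N))$. We sum over $j$ and apply (\ref{eq:absorb}) with $\Lambda=N\log_2(2N)$ and $p=2$. The total is of order at most
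\begin{equation}\label{eq:over}
N^2\log T+J^2N^2K\log(2N)\lesssim NK\log T+N^2K\log^3K .
\end{equation}
It remains to sum the terms $12\tau_l\epsilon_l$ over the epochs with $3\epsilon_l\ge\Dm$. We write $\sum'$ for the sum over these epochs within one stage. Note that $\sum'1/\epsilon_l\le6/\Dm$.

\emph{Proof of i)}: Since $S_l^2\le N^2K$,
\begin{equation}\label{eq:stage}
{\sum}'\tau_l\epsilon_l\lesssim\frac{NK}{\Dm}(L_j+\Lambda)
\end{equation}
with $\Lambda=N\log_2K$. Sum over $j$ and apply (\ref{eq:absorb}) with $p=1$. Adding (\ref{eq:over}) and using $\Dm\le2$ gives i).

\emph{Proof of ii)}: For the epochs with $\epsilon_l\ge N\Dm$, the bound $S_l^2\le N^2K$ shows that the terms $S_l^2/\epsilon_l$ sum to at most $2NK/\Dm$. At most $1+\log_2(3N)$ epochs satisfy $\Dm/3\le\epsilon_l<N\Dm$. For these, Lemma~\ref{lem:thin} and (\ref{eq:sound}) give
\[
\frac{S_l^2}{\epsilon_l}\le\frac{2N^2}{\epsilon_l}+\frac{24NK\log(2N)}{\Dm}.
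\]
Consequently
\begin{equation}\label{eq:Ssum}
{\sum}'\frac{S_l^2}{\epsilon_l}\lesssim\frac{NK\log^2(2N)}{\Dm}.
\end{equation}
So (\ref{eq:stage}) holds with $\Lambda=(\log_2K)^3$, and we conclude as in i).

\emph{Proof of iii)}: Let $G=NK(\log T+N\log K)$ and $t_j=\min(T,T_j)$. Then $\tau_l\epsilon_l\lesssim G/\epsilon_l$. Apart from overhead, the first exploration phase of stage $j$ loses $O(\min(Nt_j,G/N))=O(\sqrt{Gt_j})$.

Suppose that epoch $l\ge2$ starts within the period. Then $\tau_{l-1}\le t_j$. For $y\in Q_l$, the point $(y+\pi^*)/2$ lies in $Q_{l-1}$ by (\ref{eq:sound}). Hence $S_l^2\le2S_{l-1}^2$ and $\tau_l\le8\tau_{l-1}\le8t_j$. Thus $\tau_l\epsilon_l\lesssim\min(G/\epsilon_l,t_j\epsilon_l)$. Splitting the sum over $l$ at $\epsilon_l=\sqrt{G/t_j}$ gives two geometric series with total $O(\sqrt{Gt_j})$.

Finally, $\sum_{j\le J}\sqrt{t_j}\lesssim\sqrt T$. The term $NK\log T$ in (\ref{eq:over}) is at most $NK\log K+2N\sqrt{KT}$, which is absorbed by the stated bound. \hfill\IEEEQED

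\subsection{Proof of Theorem~\ref{thm:convex}}
The maximizer $x$ is positive on $P_l$. First-order optimality gives, for all $y\in Q_l$,
\[
\frac1{NK}\sum_{e\in P_l}\frac{y_e}{x_e}+\frac1{S_l}\sum_{e\in P_l}\frac{y_e}{\sqrt{x_e}}
\le\frac{|P_l|}{NK}+\frac1{S_l}\sum_{e\in P_l}\sqrt{x_e}\le2 .
\]
Hence $\sum_ey_e/x_e\le2NK$ and $\sum_ey_e/\sqrt{x_e}\le2S_l$. In particular, (D1) and (D3) hold.

\emph{Proof of i)}: Condition (D2) was used only to obtain $z_e\ge1/D_l$ for (\ref{eq:entry}), and in (\ref{eq:var}). The first now follows from (\ref{eq:cover}) and $\sum_ey_e/x_e\le2NK$. For the second, note that the rewards observed in one slot come from distinct arms, so all the observations of the phase are independent. We apply Fact~\ref{f:conc} to the individual observations. The sum of squared decrements is at most
\[
\sum_{t,e}\alpha_{t,e}^2y_e^2\le\frac1{\tau_l}\sum_e\frac{y_e}{x_e}\le\frac{D_l}{\tau_l}.
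\]
The rest of the proof of Theorem~\ref{thm:main} is unchanged.

\emph{Proof of ii)}: By Minkowski's inequality,
\[
\Big(\sum_\pi w_\pi\Big(\sum_{e\in P_l}\frac{\pi_ey_e}{x_e}\Big)^2\Big)^{1/2}\le\sum_{e\in P_l}\frac{y_e}{\sqrt{x_e}}\le2S_l .
\]
So $w$ is a $4S_l^2$-design, and Lemmas~\ref{lem:sound} and~\ref{lem:cost} and the bound (\ref{eq:over}) apply. By (\ref{eq:Ssum}),
\[
{\sum}'\tau_l\epsilon_l\lesssim\frac{NK\log^2(2N)}{\Dm}(L_j+\log K).
\]
Summing over $j$ and applying (\ref{eq:absorb}) with $\Lambda=\log_2K$ completes the proof. \hfill\IEEEQED

\end{document}
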